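# A Short Proof of the Inferential Theory for State-Varying Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Pelger and Xiong (2022): the convergence rate and the normal limits of kernel-weighted principal component estimators of factors, loadings and common components. Expanding only one of the two copies of the data in the eigenvalue equation writes the estimated factor as a rotated least squares estimator plus a single remainder. Two applications of the Cauchy–Schwarz inequality control this remainder, and each theorem then takes a few lines. Three of the original statements need a correction. I prove the corrected statements and show by example that the corrections cannot be omitted.

## 1 Introduction

Principal component analysis (PCA) recovers latent factors from a large panel. Bai and Ng (2002) and Bai (2003) give its rates and limit distributions when the loadings are constant. Pelger and Xiong (2022), henceforth PX, let the loadings depend on an observed state and apply PCA to a kernel-weighted panel. Their main result is the inferential theory for this estimator, stated as their Theorems 1 to 4. Its proof splits the estimation error into seven terms and bounds them one at a time: once in mean square, once at a fixed date, and twice more inside inner products.

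This paper derives that theory from one identity. The eigenvalue equation contains the data twice. If the model is substituted into only one copy, the estimated factor becomes a rotated least squares estimator plus one remainder. A first bound on the remainder gives consistency. Feeding consistency back gives a second-order bound, both at a fixed date and in mean square. The bound at a fixed date yields the limit for the factors. The mean square bound controls all the inner products in the estimated loadings, which are the longest part of the original proof.

Theorem 3 and the factor rate in Theorem 1 are obtained with PX's conclusions and rate conditions. The other three statements do not hold as printed, as Section 6 shows.

1. The loading rate in Theorem 1 needs a bound on the sample covariance between factors and errors. I give the necessary and sufficient bound. It follows from the moment conditions that PX impose for their Theorems 2 to 4.
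2. Theorem 2 omits a bias term. I prove it on the whole stated range of sample sizes with that term subtracted, and give a rate condition under which the term is negligible.
3. Theorem 4 needs two central limit theorems to hold jointly. PX assert this inside their proof, while here it is a hypothesis.

PX's test for equal loading spaces is a separate result and is not treated.

The closest earlier simplification is that of Bai and Ng (2020, 2023), who work with matrix norms in the constant loading model. They expand both copies of the data and prove that five rotation matrices are equivalent. The 2020 version then bounds four inner products separately. They also assume a bound on each row of the error Gram matrix and, in 2023, a bound on the spectral norm of the errors. Neither is among PX's assumptions. The proof below uses one rotation and one remainder, and needs neither extra assumption.

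Several ingredients are borrowed. The rotation matrix, the split of error products into a mean and a fluctuation, and the step of replacing estimated by true factors inside a sum all appear in Bai (2003). That PCA agrees with least squares to first order is well known; see Barigozzi (2026). Zhong and Ling (2026) give general expansions of singular subspaces with second-order remainders, in terms of the spectral norm of the noise. Su and Wang (2017, 2020) study kernel-weighted PCA in calendar time and its smoothing bias.

## 2 Model Overview

### 2.1 Setup

The data are $X_t\in\mathbb R^N$ and a scalar state $S_t$, with
$$X_t=\Lambda(S_t)F_t+e_t,\qquad t=1,\dots,T.$$
The factors $F_t\in\mathbb R^r$ are latent and $r$ is fixed. The path of the state is denoted by $S$. Fix a state value $s$, and write $\Lambda=\Lambda(s)$, with rows $\lambda_i^\top$, and $\Sigma_N=\Lambda^\top\Lambda/N$.

For a kernel $K$ and a bandwidth $h$, let
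$$K_t=\frac1hK\Big(\frac{S_t-s}{h}\Big),\qquad T(s)=\sum_tK_t,\qquad w_t=\frac{K_t}{T(s)}.$$
The *window* is the set of dates with $K_t>0$. Put
$$n=Th,\qquad \delta=\min(\sqrt N,\sqrt n),\qquad \eta=\delta^{-2}+h.$$
Throughout, $N,n\to\infty$ and $\delta h\to0$, so that $\eta=o(\delta^{-1})$. The rate conditions of each of PX's four theorems imply this.

### 2.2 Estimation Problem

Let $\|\cdot\|$ be the Euclidean or Frobenius norm. For scalar or vector sequences indexed by dates, define
$$\langle x,y\rangle=\sum_uw_ux_uy_u^\top,\qquad \|x\|_w^2=\sum_uw_u\|x_u\|^2 .$$
The Cauchy–Schwarz inequality reads $\|\langle x,y\rangle\|\le\|x\|_w\|y\|_w$. The time series $(e_{iu})_u$ is written $e_{i\cdot}$.

Freezing the loadings at $s$ gives
$$X_t=\Lambda F_t+R_t,\qquad R_t=e_t+d_t,\qquad d_t=(\Lambda(S_t)-\Lambda)F_t .$$
If $\Lambda$ were known, one would estimate $F_t$ by least squares. With $a_t=\Lambda^\top e_t/N$, this estimator is
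$$\tilde F_t=\Sigma_N^{-1}\Lambda^\top X_t/N=F_t+\Sigma_N^{-1}\big(a_t+\Lambda^\top d_t/N\big).\tag{1}$$
The task is to show that PCA reproduces $\tilde F_t$ up to a rotation.

## 3 Estimation

Let $X^s$ have columns $K_t^{1/2}X_t$, and let $F^s_t=K_t^{1/2}F_t$. The diagonal matrix $\hat V$ holds the $r$ largest eigenvalues of $(X^s)^\top X^s/(NT(s))$ in decreasing order. The columns of $\hat F^s/\sqrt{T(s)}$ are corresponding orthonormal eigenvectors. PX's estimators are $\hat\Lambda=X^s\hat F^s/T(s)$, with rows $\hat\lambda_i^\top$, and $\hat F_t=K_t^{-1/2}\hat F^s_t$ on the window.

When $\hat V$ is nonsingular, $\hat F^s_t$ vanishes off the window, and these definitions become
$$\langle\hat F,\hat F\rangle=I_r,\qquad \hat\Lambda=\langle X,\hat F\rangle,\qquad \hat V\hat F_t=\frac1N\sum_uw_u\hat F_uX_u^\top X_t.\tag{2}$$
PX's rotation matrix is
$$H=\Sigma_N\hat Q^\top\hat V^{-1},\qquad\text{where }\hat Q=\langle\hat F,F\rangle.$$

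Substitute $X_u=\Lambda F_u+R_u$ in the last equation of (2), and leave $X_t$ alone. Since $\hat V^{-1}\hat Q=H^\top\Sigma_N^{-1}$, this gives the exact identity
$$\boxed{\ \hat F_t=H^\top\tilde F_t+\hat V^{-1}\langle\hat F,y_t\rangle\ }\tag{3}$$
where $y_t=(y_{ut})_u$ and $y_{ut}=R_u^\top X_t/N$. The array $y$ involves no estimator.

## 4 Assumptions

Here $M$ and $C$ are constants that do not depend on $N,T,h,i,t$. The value of $C$ may change from line to line.

**Assumption 1.** *State and Kernel:* $K$ is bounded, nonnegative and compactly supported. Moreover $\mathbb E\,T(s)=O(T)$ and $T/T(s)=O_p(1)$.

The first bound on $T(s)$ holds when the state has a bounded density near $s$. The second is a weak form of the limit $T(s)/T\to_p\pi(s)>0$, where $\pi$ is the stationary density. PX state this limit along with their recurrence assumption. It follows from Chebyshev's inequality if $\operatorname{Var}T(s)=O(T/h)$. Recurrence alone does not imply it (Example 4), so it has to be assumed.

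**Assumption 2.** *Factors:* $\mathbb E[\|F_t\|^2\mid S]\le M$, and $\langle F,F\rangle\to_p\Sigma_F$ with $\Sigma_F$ positive definite.

**Assumption 3.** *Loadings:* The loading functions are deterministic, with $\|\lambda_i\|\le M$ and $\|\Lambda_i(x)-\lambda_i\|\le M|x-s|$. Moreover $\Sigma_N\to\Sigma_\Lambda$ with $\Sigma_\Lambda$ positive definite.

**Assumption 4.** *Errors:* $e$ is independent of $S$. With $\gamma_{ut}=\mathbb E[e_u^\top e_t]/N$ and $\zeta_{ut}=e_u^\top e_t/N-\gamma_{ut}$,
$$\sum_u|\gamma_{ut}|\le M,\qquad \sum_j|\mathbb E[e_{it}e_{jt}]|\le M,\qquad \mathbb E\,\zeta_{ut}^2\le M/N.$$

These three assumptions follow from PX's Assumptions 3 to 5. The bound on $\lambda_i$ is missing from the display of their Assumption 4, but their proofs cite it as part of that assumption. Their identification assumption and their Assumptions 5.4 and 5.6 are not needed.

**Assumption 5.** *Moments:* Each of the following has second moment at most $M/(Nn)$:
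$$\text{(a) } \frac1T\sum_uK_uF_u\zeta_{ut},\qquad \text{(b) }\frac1T\sum_uK_uF_ua_u^\top,\qquad \text{(c) }\frac1T\sum_uK_u\big(a_ue_{iu}-\mathbb E[a_ue_{iu}]\big).$$
In (a) the moment is conditional on $S_t$, for $K_t>0$.

These are PX's Assumptions 6.1, 6.2 and 6.5 in the form their proofs use. PX print them with the square multiplied out. To see the link, write any of the three, after vectorizing, as $\bar x=(NT)^{-1}\sum_{j,u}K_ux_{ju}$. Let $c_{jk}(u,v)$ bound $|\mathbb E[x_{ju}^\top x_{kv}\mid S_u,S_v]|$ on the window. Bounded marginal and pairwise state densities give $\mathbb EK_u^2\le C/h$ and $\mathbb EK_uK_v\le C$ for $u\ne v$. Hence
$$Nn\,\mathbb E\|\bar x\|^2\le\frac C{NT}\sum_{j,k}\Big(\sum_uc_{jk}(u,u)+h\sum_{u\ne v}c_{jk}(u,v)\Big).$$
PX bound the right side, with the moments evaluated at $S_u=S_v=s$, and use this as a bound on the left side. Their display also squares these moments, which I read as a misprint because their own calculation does not. I assume only the bound on the left side. The conditioning in (a) is implicit in their proofs, and Remark 1 shows when it can be dropped.

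**Assumption 6.** *Central Limit Theorems:* For the given $i$ and $t$,
$$\xi:=\sqrt N\,a_t\to_dN(0,\Gamma_t),\qquad \phi:=\sqrt n\,\langle F,e_{i\cdot}\rangle\to_dN(0,\Phi_i).$$

**Assumption 7.** *Eigenvalues:* $\Sigma_\Lambda\Sigma_F$ has no repeated eigenvalue.

These are PX's Assumptions 6.3, 6.4 and 7. Write $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=\Upsilon V\Upsilon^\top$, with $\Upsilon$ orthogonal and $V$ diagonal with decreasing entries. Put $Q=V^{1/2}\Upsilon^\top\Sigma_\Lambda^{-1/2}$. The signs of the estimated eigenvectors are chosen so that $\hat QQ^{-1}$ has a nonnegative diagonal.

## 5 Asymptotic Results

The theorems carry PX's numbers. Theorems 2 and 4 single out a date $t$ with $S_t=s$, and take $K(0)>0$ so that $\hat F_t$ is defined. In these two theorems, probabilities in both the assumptions and the conclusions are conditional on $S_t=s$.

**Theorem 1.** *Consistency:* Under Assumptions 1–4,
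$$\frac1T\sum_t\|\hat F_t^s-H^\top F_t^s\|^2=O_p(\delta^{-2}).$$
Moreover, $N^{-1}\sum_i\|\hat\lambda_i-H^{-1}\lambda_i\|^2=O_p(\delta^{-2})$ holds if and only if
$$\frac1N\sum_i\|\langle F,e_{i\cdot}\rangle\|^2=O_p(\delta^{-2}).\tag{4}$$
Assumption 5(a) implies (4).

Condition (4) is a weak kernel version of Assumption D in Bai (2003). PX state the loading rate without it.

**Theorem 2.** *Distribution of the Factors:* Let Assumptions 1–7 hold and $Nh^2\to0$. Put $b_t=\hat V^{-1}\sum_uw_u\gamma_{ut}\hat F_u$. Then
$$\sqrt N\big(\hat F_t-H^\top F_t-b_t\big)\to_dN\big(0,\;V^{-1}Q\Gamma_tQ^\top V^{-1}\big).$$
If $\sqrt N/(Th)\to0$, the same limit holds without $b_t$.

PX omit $b_t$ under the weaker condition $\sqrt{Nh}/(Th)\to0$. The difference is a factor $K_t^{1/2}\asymp h^{-1/2}$ that is lost in their bound for this term. The condition above is Bai's $\sqrt N/T\to0$ with $Th$ in place of $T$.

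**Theorem 3.** *Distribution of the Loadings:* Under Assumptions 1–5, for each $i$,
$$\hat\lambda_i=H^{-1}\lambda_i+H^\top\langle F,e_{i\cdot}\rangle+O_p(\eta).\tag{5}$$
If also Assumptions 6 and 7 hold, $\sqrt{Th}/N\to0$ and $Th^3\to0$, then
$$\sqrt{Th}\,\big(\hat\lambda_i-H^{-1}\lambda_i\big)\to_dN\big(0,\;(Q^\top)^{-1}\Phi_iQ^{-1}\big).$$

For the common component, define
$$V_{it}=\lambda_i^\top\Sigma_\Lambda^{-1}\Gamma_t\Sigma_\Lambda^{-1}\lambda_i,\qquad W_{it}=F_t^\top\Sigma_F^{-1}\Phi_i\Sigma_F^{-1}F_t.$$

**Theorem 4.** *Distribution of the Common Components:* Let Assumptions 1–6 hold, with $V_{it}>0$ and $W_{it}>0$ almost surely. Suppose that $(\xi,\phi,F_t)\to_d(\xi_\infty,\phi_\infty,F_t)$, where the three components of the limit are independent. Then
$$\Big(\frac{V_{it}}N+\frac{W_{it}}{Th}\Big)^{-1/2}\big(\hat F_t^\top\hat\lambda_i-F_t^\top\lambda_i\big)\to_dN(0,1).$$

Only the standing condition $\delta h\to0$ is used here. Thus one of PX's two conditions $Nh^2\to0$ and $Th^3\to0$ suffices, and $Nh\to\infty$ is not required.

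## 6 Why the Corrections Are Needed

The examples in this section play no part in the proofs. The baseline model has $r=1$, all loadings equal to one, and a kernel that integrates to one. The $F_u$ are independent random signs, the $S_u$ and $e_{ju}$ are independent standard normals, and the three families are independent.

**Example 1 (Theorem 1).** Replace the errors by $e_{ju}=j^{-1/4}\sigma_jF_u$, where the $\sigma_j$ are further independent signs. These errors are bounded, centered and uncorrelated across both indices. They also satisfy $|e_u^\top e_t|\le2\sqrt N$ and $\mathbb E[F_ue_u^\top e_t\mid S]=0$. So PX's Assumptions 1 to 5 hold.

The left side of (4) equals $N^{-1}\sum_jj^{-1/2}\ge N^{-1/2}$. Take $h=T^{-1/2}$ and $N=\lfloor Th\rfloor$, so that $\delta^2=N$ and $\delta h\to0$. Then (4) fails, and so does the loading rate.

**Example 2 (Theorem 2).** In the baseline model take $N=T$ and $h=T^{-1/2-\epsilon}$ with $0<\epsilon<1/2$. This meets all the rate conditions of PX's Theorem 2, and for small $\epsilon$ it is the bandwidth they suggest. Here $b_t=w_t\hat F_t/\hat V$. In probability, $|\hat F_t|\to1$, $\hat V\to1$ and $nw_t\to K(0)/\pi(s)$. So $\sqrt N|b_t|$ grows like $T^\epsilon$, and $\sqrt N|\hat F_t-HF_t|\to_p\infty$ by Theorem 2.

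**Example 3 (Theorem 4).** In the baseline model take $h=T^{-2/5}$ and $N=\lfloor Th\rfloor$, which meets PX's rate conditions. Let $\phi'$ be $\phi$ without its date-$t$ term, and replace the single value $F_t$ by $\operatorname{sign}(\xi\phi')$. This changes the sums in Assumption 5 by $O(n^{-1}N^{-1/2})$ in root mean square, and changes $\phi$ by $o_p(1)$. So Assumptions 1–7 still hold.

By (A.8) below, the absolute standardized error converges in law to
$$\big(|Z_1|+\Phi_i^{1/2}|Z_2|\big)\big/(1+\Phi_i)^{1/2},$$
where $Z_1,Z_2$ are independent standard normals and $\Phi_i=\int K^2/\pi(s)>0$. This limit has second moment greater than one. Marginal convergence is therefore not enough.

**Example 4 (Assumption 1).** Let $s=0$, and let $S$ be a Markov chain on $[-1,1]\setminus\{0\}$. From $x$ it stays put with probability $1-x^2$, and otherwise draws a new value from the density $3y^2/2$. The chain is positive recurrent with a uniform stationary law. Started from that law, it has a nonempty window with probability $O(h+Th^3)$. This tends to zero under the rates of Theorem 3.

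## 7 Conclusion

Identity (3) reduces the inferential theory for state-varying factor models to a bound on one remainder. The smoothing error enters only through an $O(h)$ bound. The estimated factors enter the remainder only through the Cauchy–Schwarz inequality. The same calculation exposes the bias $b_t$, which matters for inference on the factors when $N$ and $T$ are of the same order.

## Appendix: Proof of Asymptotic Results

Besides elementary probability, the proof uses only Weyl's inequality: the ordered eigenvalues of two real symmetric matrices differ by at most the norm of their difference.

All dates below lie in the window. Write $x_t=O^*(c)$ if $\sum_tp_t\|x_t\|^2=O_p(c^2)$ for $p=w$ and, when a date is singled out, also for the point mass $p$ at that date. One calculation thus gives both a mean square bound and a pointwise bound. Both choices of $p$ are probability vectors determined by $S$. So, by Markov's inequality given $S$,
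$$\max_t\mathbb E[\|x_t\|^2\mid S]=O_p(c^2)\quad\Longrightarrow\quad x_t=O^*(c).\tag{A.1}$$

Put $z_{ut}=y_{ut}-\gamma_{ut}$. Like $y_t$, the symbols $\gamma_t$, $\zeta_t$ and $z_t$ denote sequences in $u$.

### A.1 Bounds That Involve No Estimator

**Lemma 1.** Under Assumptions 1–4, $a_t=O^*(N^{-1/2})$ and $\tilde F_t=F_t+\Sigma_N^{-1}a_t+O^*(h)$. Moreover,
$$\|\gamma_t\|_w=O^*(n^{-1/2}),\qquad \langle F,\gamma_t\rangle=O^*(n^{-1}),\qquad \|z_t\|_w=O^*(N^{-1/2}+h).$$
Assumption 5(a) gives $\langle F,\zeta_t\rangle=O^*((Nn)^{-1/2})$. Together with 5(b) it gives $\langle F,z_t\rangle=O^*((Nn)^{-1/2}+h)$.

*Proof.* Let $m_t=\|F_t\|+N^{-1/2}\|e_t\|$ and $\bar w=\max_uw_u$. Then $\bar w\le C/(hT(s))=O_p(1/n)$. Given $S$, the weights are constants and the law of $e$ is unchanged. Assumptions 2–4 therefore give
$$\mathbb E[m_t^2\mid S]\le C,\qquad \mathbb E[\|a_t\|^2\mid S]\le\frac{M^2}{N^2}\sum_{i,j}|\mathbb E e_{it}e_{jt}|\le\frac CN,\qquad \mathbb E[\|\zeta_t\|_w^2\mid S]\le\frac MN .$$
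They also give, with Minkowski's inequality for the second bound,
$$\|\gamma_t\|_w^2\le M^2\bar w,\qquad \mathbb E[\|\langle F,\gamma_t\rangle\|^2\mid S]\le M\Big(\bar w\sum_u|\gamma_{ut}|\Big)^2\le M^3\bar w^2.$$
Apply (A.1) to these five bounds.

On the window $|S_t-s|\le Ch$, so $|d_{it}|\le Ch\|F_t\|$. With (1), this proves the claim for $\tilde F_t$. It also shows that the last term in
$$z_{ut}=a_u^\top F_t+\zeta_{ut}+\big(e_u^\top d_t+d_u^\top X_t\big)/N$$
is at most $Chm_um_t$ in absolute value. Hence
$$\|z_t\|_w\le\|a\|_wm_t+\|\zeta_t\|_w+Ch\|m\|_wm_t,$$
$$\|\langle F,z_t\rangle\|\le\|\langle F,a\rangle\|m_t+\|\langle F,\zeta_t\rangle\|+Ch\|m\|_w^2m_t.$$
The first line proves the bound on $\|z_t\|_w$.

For the second line, recall that $T/T(s)=O_p(1)$. Assumption 5(b) then gives $\langle F,a\rangle=O_p((Nn)^{-1/2})$. Let $g_t$ be the sum in 5(a), so that $\langle F,\zeta_t\rangle=(T/T(s))g_t$. The pointwise bound on $g_t$ is assumed. The mean square bound follows from $\mathbb E\sum_tK_t\|g_t\|^2\le M\,\mathbb ET(s)/(Nn)$ and Assumption 1. ∎

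### A.2 Consistency

Put $\Delta_t=\hat F_t-H^\top F_t$.

**Lemma 2.** Under Assumptions 1–4, $\hat V\to_pV$ and $\Delta_t=O^*(\delta^{-1})$. The matrices $\hat Q$, $H$ and $H^{-1}$ are $O_p(1)$, and $HH^\top\to_p\Sigma_F^{-1}$. If Assumption 7 also holds, then $\hat Q\to_pQ$ and $H\to_pQ^{-1}$.

*Proof.* We have $X_u^\top X_t/N=F_u^\top\Sigma_N\tilde F_t+y_{ut}$. By Lemma 1, both $\tilde F_t-F_t$ and $\|y_t\|_w$ are $O^*(\delta^{-1})$. So the matrices with entries
$$\sqrt{w_uw_t}\,X_u^\top X_t/N\qquad\text{and}\qquad\sqrt{w_uw_t}\,F_u^\top\Sigma_NF_t$$
differ by $O_p(\delta^{-1})$ in norm. The first defines $\hat V$. The nonzero eigenvalues of the second are those of $\Sigma_N\langle F,F\rangle$. Weyl's inequality gives $\hat V\to_pV$.

Thus (2) and (3) hold with probability tending to one. Since $\|\hat F\|_w=\sqrt r$, both $\hat Q$ and $H$ are $O_p(1)$. Cauchy–Schwarz in (3) now gives $\Delta_t=O^*(\delta^{-1})$.

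Pairing $\hat F=H^\top F+\Delta$ with $\hat F$ and with $F$ yields
$$I_r=\hat QH+\langle\hat F,\Delta\rangle,\qquad \hat Q=H^\top\langle F,F\rangle+\langle\Delta,F\rangle.\tag{A.2}$$
The terms with $\Delta$ are $o_p(1)$. Hence $H^{-1}=\hat Q+o_p(1)=H^\top\Sigma_F+o_p(1)$. This proves $H^{-1}=O_p(1)$ and $HH^\top\to_p\Sigma_F^{-1}$.

Inserting the definition of $H$ in (A.2) shows that $q=\hat Q$ solves
$$q\Sigma_\Lambda q^\top=V,\qquad q\Sigma_\Lambda\Sigma_F=Vq$$
up to $o_p(1)$. The matrix $Q$ is an exact solution. Under Assumption 7, the second equation fixes each row of an exact solution up to scale, and the first fixes the scale up to sign. Since $\hat Q$ is tight and the equations are continuous, $\hat Q$ approaches this finite solution set in probability. The sign convention selects $Q$. ∎

*Proof of Theorem 1.* The first average equals $(T(s)/T)\|\Delta\|_w^2$, which is $O_p(\delta^{-2})$.

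By (2), $\hat\lambda_i=\hat Q\lambda_i+\langle\hat F,e_{i\cdot}+d_{i\cdot}\rangle$. Together with the first equation of (A.2), this gives
$$\hat\lambda_i-H^{-1}\lambda_i-H^\top\langle F,e_{i\cdot}\rangle=\langle\Delta,e_{i\cdot}\rangle-\langle\hat F,\Delta\rangle H^{-1}\lambda_i+\langle\hat F,d_{i\cdot}\rangle.\tag{A.3}$$
The last term is at most $Ch\|F\|_w$ in norm for every $i$. Also $N^{-1}\sum_i\|e_{i\cdot}\|_w^2\le\|m\|_w^2=O_p(1)$. So the right side has mean square $O_p(\delta^{-2})$ over $i$. Since $H$ and $H^{-1}$ are $O_p(1)$, the loading rate is equivalent to (4).

Finally, the left side of (4) equals $\sum_tw_tF_t^\top\langle F,\gamma_t+\zeta_t\rangle$. Under Assumption 5(a), Lemma 1 bounds this by $O_p(n^{-1}+(Nn)^{-1/2})=O_p(\delta^{-2})$. ∎

### A.3 Limiting Distributions

**Lemma 3.** Under Assumptions 1–5,
$$\Delta_t=\hat V^{-1}\hat Qa_t+b_t+O^*(N^{-1/2}\delta^{-1}+h),\tag{A.4}$$
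$$b_t=O^*(n^{-1/2}\delta^{-1}),\qquad \langle\hat F,a\rangle=O_p(N^{-1/2}\delta^{-1}).\tag{A.5}$$
In particular,
$$\Delta_t=\hat V^{-1}\hat Qa_t+O^*(\eta).\tag{A.6}$$

*Proof.* Since $b_t=\hat V^{-1}\langle\hat F,\gamma_t\rangle$, identity (3) and Lemma 1 give
$$\Delta_t=\hat V^{-1}\hat Qa_t+b_t+\hat V^{-1}\langle\hat F,z_t\rangle+O^*(h).$$
For every sequence $x$, Cauchy–Schwarz gives
$$\|\langle\hat F,x\rangle\|\le\|H\|\,\|\langle F,x\rangle\|+\|\Delta\|_w\|x\|_w.\tag{A.7}$$
Here $\|H\|=O_p(1)$ and $\|\Delta\|_w=O_p(\delta^{-1})$. Lemma 1 and Assumption 5(b) supply the first two columns of orders in the table below, and (A.7) gives the third.

| $x$ | $\lVert x\rVert_w$ | $\langle F,x\rangle$ | $\langle\hat F,x\rangle$ |
|---|---|---|---|
| $z_t$ | $N^{-1/2}+h$ | $(Nn)^{-1/2}+h$ | $N^{-1/2}\delta^{-1}+h$ |
| $\gamma_t$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1/2}\delta^{-1}$ |
| $a$ | $N^{-1/2}$ | $(Nn)^{-1/2}$ | $N^{-1/2}\delta^{-1}$ |

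This proves (A.4) and (A.5), and hence (A.6). ∎

*Proof of Theorem 2.* By (A.4),
$$\sqrt N(\Delta_t-b_t)=\hat V^{-1}\hat Q\,\xi+O_p(\delta^{-1}+\sqrt Nh).$$
The limit follows from Lemma 2, Assumption 6 and Slutsky's theorem. By (A.5), $\sqrt Nb_t=O_p(\sqrt N/n+n^{-1/2})$, which proves the last claim. ∎

*Proof of Theorem 3.* By (A.1), $\|e_{i\cdot}\|_w=O_p(1)$. So (A.6) and Cauchy–Schwarz allow $\Delta$ to be replaced by $\hat V^{-1}\hat Qa$ in (A.3), at a cost of $O_p(\eta)$. The last term of (A.3) is $O_p(h)$.

It remains to bound $\langle\hat F,a\rangle$ and $\langle a,e_{i\cdot}\rangle$. The first is $O_p(\eta)$ by (A.5). The second is $O_p((Nn)^{-1/2}+N^{-1})=O_p(\eta)$, by Assumption 5(c) and the bound $\|\mathbb E[a_ue_{iu}]\|\le M^2/N$. This proves (5).

Under the stated rates, $\sqrt n\,\eta\le\sqrt n/N+n^{-1/2}+\sqrt{Th^3}\to0$. Hence $\sqrt n(\hat\lambda_i-H^{-1}\lambda_i)=H^\top\phi+o_p(1)$. Now use $H\to_pQ^{-1}$ and Assumption 6. ∎

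*Proof of Theorem 4.* Recall that $\eta=o(\delta^{-1})$, $\hat V^{-1}\hat Q=H^\top\Sigma_N^{-1}$ and $HH^\top\to_p\Sigma_F^{-1}$. Then (A.6) and (5) give
$$(H^\top)^{-1}\hat F_t=F_t+N^{-1/2}\Sigma_\Lambda^{-1}\xi+o_p(\delta^{-1}),\qquad H\hat\lambda_i=\lambda_i+n^{-1/2}\Sigma_F^{-1}\phi+o_p(\delta^{-1}).$$
The inner product of these two vectors is $\hat F_t^\top\hat\lambda_i$, so
$$\delta\big(\hat F_t^\top\hat\lambda_i-F_t^\top\lambda_i\big)=\frac\delta{\sqrt N}\lambda_i^\top\Sigma_\Lambda^{-1}\xi+\frac\delta{\sqrt n}F_t^\top\Sigma_F^{-1}\phi+o_p(1).\tag{A.8}$$
Every subsequence has a further subsequence along which $(\delta/\sqrt N,\delta/\sqrt n)\to(\alpha,\beta)$, with $\max(\alpha,\beta)=1$. Along it, the standardized error converges in law to
$$\frac{\alpha\lambda_i^\top\Sigma_\Lambda^{-1}\xi_\infty+\beta F_t^\top\Sigma_F^{-1}\phi_\infty}{(\alpha^2V_{it}+\beta^2W_{it})^{1/2}}.$$
Given $F_t$, this is standard normal for every such $(\alpha,\beta)$. The whole sequence therefore converges to $N(0,1)$. ∎

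**Remark 1.** Suppose the moment in Assumption 5(a) is not conditional on $S_t$. The pointwise bounds are unchanged, and
$$\sum_tw_t\|g_t\|^2\le\bar w\sum_t\|g_t\|^2=O_p\big((Nnh)^{-1}\big).$$
The mean square remainder in Lemma 3, and hence the remainder in (5), gains a term $(Nnh)^{-1/2}$. This is $o(n^{-1/2})$ when $Nh\to\infty$, which is the range in which PX state their Assumption 6. The limits in Theorems 2 to 4 then still hold.

**Remark 2.** PX's rate conditions for Theorem 4 imply those of Theorem 3, because $\sqrt n/N=\sqrt{Th^3}/(Nh)$. Under them the case $\lambda_i=0$, in which $V_{it}=0$, is also covered. Indeed, (5) then gives $\sqrt n\,\hat F_t^\top\hat\lambda_i=F_t^\top\Sigma_F^{-1}\phi+o_p(1)$.
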